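# How many stored labels must a minimax predictor read?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Kpotufe showed that, for Hölder smoothness $\alpha\le1$, reading one denoised label per query matches the rate of $k$-NN up to logarithms. We determine the number of reads needed at every higher smoothness, up to a factor $\log(2\alpha)$, for binary labels and a density on $[0,1]^d$ that is bounded above and below. Suppose that $d/\alpha$ is large enough, and that the memory holds $O(n)$ numbers, each with about twice as many bits as the prediction has accurate bits. As $n\to\infty$, every predictor with the minimax regression rate must read $\Omega(\alpha\log(d/\alpha))$ of these numbers, and $O(\alpha\log(2\alpha)\log(d/\alpha))$ reads suffice. The constants are absolute for $\alpha\ge2$. By comparison, a stored local polynomial has $\binom{d+\lceil\alpha\rceil-1}{d}$ coefficients. The same bounds hold for classification with margin exponent $1$. We also treat averages of $1$-NN regressors with label-independent prototypes and arbitrary real labels, for $d$ large enough in terms of $\alpha$. With $n^{d/(2\alpha+d)}\log n$ prototypes in total, the minimax rate takes $\Theta(\log\log n)$ of them.

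## 1 INTRODUCTION

A $k$-NN prediction combines $k$ labels, and for good accuracy $k$ must grow as a power of the sample size $n$. Xue and Kpotufe (2018) moved this work to training time. They store *denoised* labels at about $n/k$ prototypes on each of $I$ machines. At prediction time each machine returns one label, and the labels are aggregated. Machines are costly, so the aim is to keep $I$ small. When the regression function is $\alpha$-Hölder with $\alpha\le1$, their guarantee already holds for $I=1$.

Smoother regression functions allow faster rates. Under suitable regularity, $k$-NN has excess error of order $n^{-4/(d+4)}$ at $\alpha=2$, and signed weights let it exploit higher smoothness (Samworth, 2012). A piecewise constant prediction on $n/k$ round cells is too coarse for these rates. One remedy is to store a polynomial of degree $\lceil\alpha\rceil-1$ at each prototype, but each query then reads on the order of $d^{\lceil\alpha\rceil-1}$ coefficients.

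We ask how many stored numbers a prediction really has to read, whatever the method of training and the data structure. For every fixed $\alpha>1$, with $O(n)$ numbers stored at label precision, the answer is $\Theta(\log d)$. So no number of reads that is independent of the dimension will do, yet exponentially fewer reads suffice than a local polynomial uses. The cost of smoothness is nearly linear in $\alpha$.

The reason lies in the scales of the regression function. A coarse component needs the query's position to high precision, but it has few parameters, so it leaves room for large lookup tables. A fine component leaves little room, but it needs little precision. About $\alpha$ tables, up to a factor $\log(2\alpha)$, can handle all components whose length scales lie between $R$ and $R^2$ times the bandwidth. Our lower bound shows that the costs of these ranges of scales add up.

### Detailed Results And Related Work

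Let $\varepsilon\asymp n^{-\alpha/(2\alpha+d)}$ be the minimax estimation error, and let $N\asymp n^{d/(2\alpha+d)}$ be the corresponding value of $n/k$. We consider a memory of $N^{1+\gamma}$ numbers, with $\gamma$ below a small constant. The least number $I$ of reads that is compatible with the minimax regression rate satisfies

$$c_0\,\alpha\log(1/\gamma)\ \le\ I\ \le\ C_0\,\alpha\log(2\alpha)\log(1/\gamma).$$

Theorem 1 proves this for arbitrary adaptive predictors, when $\gamma\ge\alpha/d$ and numbers have $\lceil2\log(1/\varepsilon)\rceil$ bits. Theorem 2 proves it for predictors that average one real label from each of $I$ label-independent partitions, and there $\gamma$ may tend to zero. In both cases $d$ and $\alpha$ are fixed as $n\to\infty$. The lower bounds concern the ordinary expected risk, so a predictor may fail on some queries.

Prototype rules have been studied further by Qiao et al. (2019), Györfi and Weiss (2021), and Kerem and Weiss (2023). Their guarantees for prediction from one prototype use first-order smoothness. Ryu and Kim (2022) avoid denoising by using about $k$ separate $1$-NN searches. Mondrian forests are minimax for $1<\alpha\le2$ with on the order of $n^{(2\alpha-2)/(2\alpha+d)}$ trees (Mourtada et al., 2020), and debiased forests are minimax for all $\alpha$ when the density is smooth (Cattaneo et al., 2023). For fixed $\gamma$, the number of our partitions does not grow with $n$, and the density need not be smooth.

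Davydov et al. (2019) approximate twice differentiable functions at rate $m^{-2/(d+1)}$ by constants on a single convex partition with $m$ cells. That partition follows the gradient of the target. In our accounting its description depends on the labels, so it would have to be read from memory.

Our construction draws on sparse grids (Bungartz and Griebel, 2004) and on lookup-and-add methods in computer arithmetic (de Dinechin and Tisserand, 2005). Treating digits as polynomial coefficients comes from Toom–Cook multiplication, and Kedlaya and Umans (2011) reduce polynomial evaluation to tables over small domains. We obtain a nearly linear dependence on $\alpha$ by grouping the digits and truncating according to their significance.

The lower bound uses the cell-probe model (Yao, 1981). Its tools are cell sampling (Katz and Trevisan, 2000; Panigrahy et al., 2010; Larsen, 2012), a division into scales like the epochs of Fredman and Saks (1989), and conditioning on overly likely coordinates as in Göös et al. (2016). Lemma 2 joins these tools by bounding the total cost of the conditioning over all scales.

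**Paper outline.** Section 2 gives the assumptions and the two models of prediction. Section 3 states the results and Section 4 proves them. A standard estimate is deferred to the appendix.

## 2 PRELIMINARIES

### 2.1 Distributional Assumptions

We observe an i.i.d. sample $(X_i,Y_i)_{1}^n$ with $X\in[0,1]^d$ and $Y\in\{0,1\}$. Let $\eta(x)=\mathbb E[Y\mid X=x]$. Throughout, $\alpha>1$ and $\ell=\lceil\alpha\rceil-1$.

**Assumption 1** (Regularity of $P_X$). $X$ has a density with values in $[\mu_0,1/\mu_0]$, for some $0<\mu_0\le1$.

**Assumption 2** (Smoothness of $\eta$). The function $\eta$ is $\ell$ times continuously differentiable. Its partial derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $\lambda>0$.

**Assumption 3** (Noise margin). For some $\beta\ge0$ and all $t>0$, we have $\mathbb P(0<|\eta(X)-\tfrac12|\le t)\le C_\beta t^\beta$.

Logarithms are in base $2$. Put

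$$L=\Big\lfloor\frac{\log n}{2\alpha+d}\Big\rfloor,\qquad h=2^{-L},\qquad \varepsilon=h^\alpha,\qquad N=h^{-d}.$$

From here on, $\lesssim$ and $O(\cdot)$ hide constants that may depend on the fixed parameters, including $d$ and $\alpha$. A *$t$-cube* is a half-open dyadic cube of side $t$.

A sequence of estimates $\bar\eta$ **attains the regression rate** if $\mathbb E(\bar\eta(X)-\eta(X))^2\lesssim\varepsilon^2$, uniformly under Assumptions 1 and 2. This is the minimax rate (Stone, 1982). A sequence of classifiers **attains the classification rate** if its expected excess error is $\lesssim\varepsilon^{1+\beta}$, uniformly under Assumptions 1–3. This is the rate of Audibert and Tsybakov (2007).

### 2.2 Prediction Procedures

Let $\omega$ consist of the unlabeled sample and an independent random seed. Access to $\omega$ is free, so in particular all neighbor searches among the $X_i$ are free. All maps below are assumed measurable.

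**Definition 1** ($(m,w,I)$-predictor). Training maps the labeled sample and $\omega$ to a memory of $m$ words of $w$ bits. Given $x$ and $\omega$, the query algorithm reads at most $I$ words and outputs a prediction. Each address may depend on the words already read. Computation is unrestricted.

For example, $k$-NN is an $(n,1,k)$-predictor.

**Definition 2** (Additive ensemble). An additive $(m,I)$-ensemble consists of $I$ partitions of $[0,1]^d$ that depend only on $\omega$ and have $m$ cells in total. Training assigns an arbitrary real label to each cell. The estimate $\bar\eta(x)$ is the average of the labels of the $I$ cells containing $x$, and the classifier is $\mathbf 1\{\bar\eta(x)\ge1/2\}$. It is a **$1$-NN ensemble** if every partition is a Euclidean Voronoi diagram.

The regression version of the method of Xue and Kpotufe is a $1$-NN ensemble. Labels can be rescaled, so we use sums and averages interchangeably.

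## 3 OVERVIEW OF RESULTS

The constants $c_0,C_0,\gamma_0>0$ below depend only on $\min\{\alpha,2\}$. In particular, they are absolute for $\alpha\ge2$.

**Theorem 1** (Arbitrary predictors). *Fix $\alpha>1$, $d$ and $\gamma$ with $\alpha/d\le\gamma\le\gamma_0$.*

*(a) There are $(m,w,I)$-predictors with*

$$m\lesssim N^{1+\gamma},\qquad w=\lceil2\log(1/\varepsilon)\rceil,\qquad I\le C_0\,\alpha\log(2\alpha)\log(1/\gamma)$$

*that attain the regression rate, and the classification rate for every $\beta$.*

*(b) Consider $(m,w,I)$-predictors with $m\lesssim N^{1+\gamma}$ and $w\le3\gamma\log N$, a range that includes the word length in (a). Suppose that they attain the regression rate, or the classification rate for $\beta=1$ and $C_\beta\ge4$. Then, for all large $n$,*

$$I\ge c_0\,\alpha\log(1/\gamma).$$

A memory of $O(n)$ words corresponds to $\gamma=2\alpha/d$, which gives the bounds in the abstract. At $\alpha=2$, the $k$-NN rate $n^{-4/(d+4)}$ therefore costs $\Theta(\log d)$ reads. Taking $\gamma=\alpha/d$ shows that the same order of reads suffices with $o(n)$ words.

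Our words are sized to hold a label, and they are shorter than the address length $\log m$ customary in the cell-probe model. Some such limit is necessary: at $\alpha=2$, a word about $d$ times longer holds an entire local linear fit. For additive ensembles no limit on precision is needed.

**Theorem 2** (Additive ensembles). *Fix $\alpha>1$ and $d\ge1$, and let $B=8\ell(\ell+2)$. There is $C_1=C_1(\alpha,d)$ such that the following hold for every sequence $\gamma=\gamma_n\le\gamma_0$ with $N^\gamma\ge C_1$.*

*(a) Both rates are attained by additive ensembles with $m\le N^{1+\gamma}$ and $I\le C_0\,\alpha\log(2\alpha)\log(1/\gamma)$.*

*(b) If $d\ge B$, both rates are attained by $1$-NN ensembles with $m\le N^{1+\gamma}$ and $I\le C_0\binom B\ell\log(1/\gamma)$.*

*(c) Additive ensembles with $m\le N^{1+\gamma}$ that attain the regression rate have $I\ge c_0\,\alpha\log(1/\gamma)$ for all large $n$.*

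Suppose that the budget is $m=N(\log n)^c$ for a fixed $c>0$, which is the analogue of the subsample size of Xue and Kpotufe. Then $\log(1/\gamma)\sim\log\log n$. So for $\alpha>1$ and $d\ge B$, an average of $1$-NN regressors needs $\Theta(\log\log n)$ machines, where one suffices for $\alpha\le1$. The prototypes in (b) are grid points, and their labels are signed.

## 4 ANALYSIS

The upper bounds follow from Proposition 2 and the lower bounds from Proposition 3. We prove these first and combine them in Section 4.4.

### 4.1 Supporting Results

Any denoiser with the following property will do. The appendix verifies it for piecewise polynomial least squares.

**Proposition 1** (Denoiser). *Under Assumptions 1 and 2, there is an estimate $\hat\eta$ with values in $[0,1]$ such that $\sup_x\mathbb E|\hat\eta(x)-\eta(x)|^p\lesssim\varepsilon^p$ for each fixed $p\ge1$.*

The next lemma replaces a polynomial by a sum of few table entries.

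**Lemma 1** (Polynomials as sums of tables). *There is an integer $I_0$, at most an absolute constant times $\alpha\log(2\alpha)$, with the following property. For every integer $b\ge1$ there are $I_0$ partitions of $[0,1)^d$, each with $\lesssim2^{db/4}$ cells, such that every polynomial $P$ of degree at most $\ell$ satisfies*

$$\Big\|P-\sum_{i=1}^{I_0}F_i\Big\|_\infty\lesssim\|P\|_\infty\,2^{-(\alpha+1)b}.$$

*Here $F_i$ is constant on the cells of the $i$-th partition, and $\|F_i\|_\infty\lesssim\|P\|_\infty$. If $d\ge B$, the same holds with $I_0=\binom B\ell$ and with uniform rectangular grids as the partitions.*

*Proof.* Normalize $\|P\|_\infty=1$, so that the coefficients of $P$ are $O(1)$. Let $r$ be the least positive integer with $2^r\ge4(\alpha+1)(r+1)$, and put

$$K=2^r,\qquad I_0=2K,\qquad q=2^{\lceil b/(4r+4)\rceil}.$$

Minimality of $r$ gives $K<8(\alpha+1)r$, and hence the bound on $I_0$. Moreover $q^{-K}\le2^{-(\alpha+1)b}$ and $q^{d(r+1)}\lesssim2^{db/4}$.

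Expand the argument in base $q$, as $u=\sum_{e\ge0}q^{-e}v_e$ with $v_e\in\{0,\frac1q,\dots,\frac{q-1}q\}^d$. Group the digits into vector polynomials

$$y_g(\tau)=\sum_{2^g\le e<2^{g+1}}\tau^ev_e,\qquad 0\le g<r.$$

Then $\|y_g(1/q)\|_\infty\le q^{-2^g}$, and $v_0+\sum_gy_g(1/q)$ is within $q^{-K}$ of $u$ in each coordinate.

Expand $P(v_0+y_0+\dots+y_{r-1})$ in the coordinates of $v_0,y_0,\dots,y_{r-1}$. Give the coordinates of $v_0$ weight $0$, and those of $y_g$ weight $2^g$. Let $P^*$ be the sum of the monomials of total weight less than $K$, and put

$$\Phi(\tau)=P^*\big(v_0,y_0(\tau),\dots,y_{r-1}(\tau)\big).$$

Each discarded monomial is $O(q^{-K})$ at $\tau=1/q$. Hence $|P(u)-\Phi(1/q)|\lesssim q^{-K}$.

The degree of $y_g(\tau)$ is less than twice its weight, so $\Phi$ has degree less than $2K$. Lagrange interpolation gives

$$\Phi(1/q)=\sum_{i=1}^{2K}\pi_i\,\Phi(i),$$

where the coefficients $\pi_i$ are $O(1)$ and do not depend on $u$.

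Set $F_i(u)=\pi_i\Phi(i)$. This is a function of the address $(v_0,y_0(i),\dots,y_{r-1}(i))$, whose $d(r+1)$ coordinates are multiples of $1/q$ of size $O(1)$. The address therefore takes $O(q^{d(r+1)})$ values, and $F_i=O(1)$. The level sets of the address form the $i$-th partition.

For the last claim, split the coordinates into $B$ blocks of size at most $2d/B$. A set of $\ell$ blocks contains at most $d/(4\ell+8)$ coordinates. For each such set, cut each of its coordinates into $2^{(\ell+2)b}$ equal intervals. The resulting grid has at most $2^{db/4}$ cells.

Assign each monomial of $P$ to one set of $\ell$ blocks that contains its variables. Label each cell by the sum of the assigned monomials at its center. The total error is $O(2^{-(\ell+2)b})$, and $\ell+2\ge\alpha+1$. ∎

### 4.2 Convergence Of The Ensemble

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $I_0$ be as in either version of Lemma 1. For every integer $1\le b\le L$ there is an additive ensemble $\bar\eta$ with*

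$$m\lesssim N2^{db/4},\qquad I\le I_0\big(3+\log(L/b)\big),$$

*such that $\sup_x\mathbb E|\bar\eta(x)-\eta(x)|^p\lesssim\varepsilon^p$ for each fixed $p\ge1$. Written as a sum, it has labels of size $O(1)$. With the grids of Lemma 1 it is a $1$-NN ensemble.*

*Proof.* Let $J=1+\lceil\log(L/b)\rceil$. Put $b_0=0$ and $b_j=\min\{L,2^{j-1}b\}$ for $1\le j\le J+1$, and let $h_j=2^{b_j}h$. Then $b_j\ge j$ for $j\le J$, and $h_J=h_{J+1}=1$.

For $j\le J$, let $P_j$ be the Lebesgue $L^2$ projection of $\hat\eta$ onto polynomials of degree at most $\ell$, taken separately on each $h_j$-cube. Put $P_{J+1}=0$. Let $e_j(x)$ be the average of $|\hat\eta-\eta|$ over the $h_j$-cube containing $x$. Jensen's inequality and Proposition 1 give $\mathbb E\,e_j(x)^p\lesssim\varepsilon^p$.

On a cube, the projection reproduces polynomials, and its supremum is at most a constant times the average absolute value of its argument. Comparing with a Taylor polynomial of $\eta$ therefore gives

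$$|P_j-\eta|\lesssim h_j^\alpha+e_j(x)\quad\text{throughout the $h_j$-cube containing $x$.}$$

On that cube, $P_j-P_{j+1}$ is a polynomial whose supremum is $\lesssim h_{j+1}^\alpha+e_j(x)+e_{j+1}(x)$. Its supremum is also $O(1)$, which covers the case $j=J$.

Apply Lemma 1, with parameter $b_{j+1}$, to $P_j-P_{j+1}$ on each rescaled $h_j$-cube. Joining the partitions across cubes gives $I_0$ partitions of the domain for each $j$. In the grid version these are uniform rectangular grids, and so they are the Voronoi diagrams of their cell centers.

Let $\bar\eta$ be the sum of all the tables. We have $\sum_{j=0}^J(P_j-P_{j+1})=P_0$ and $h_{j+1}^\alpha=2^{\alpha b_{j+1}}\varepsilon$. Hence

$$|\bar\eta(x)-\eta(x)|\lesssim\varepsilon+e_0(x)+\sum_{j=0}^J2^{-b_{j+1}}\big(\varepsilon+e_j(x)+e_{j+1}(x)\big).$$

The weights $2^{-b_{j+1}}$ sum to at most $2$, so Minkowski's inequality gives the moment bound. Finally, $b_{j+1}\le2b_j$ for $j\ge1$, and so

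$$m\lesssim\sum_{j=0}^JN\,2^{-db_j+db_{j+1}/4}\le N2^{db/4}+N\sum_{j\ge1}2^{-dj/2}.\qquad∎$$

### 4.3 A Lower Bound On The Number Of Reads

**The random function.** Put $\xi=(\alpha-1)/8$. Let $\rho$ be a power of $1/2$, and let $a,J\ge1$ be integers with $a2^J\le\log(1/\rho)$. For $0\le j\le J$, define

$$R_j=2^{a2^j},\qquad t_j=R_j\rho,\qquad s_j=d\log R_j.$$

Thus $s_j=2s_{j-1}$, and a $t_j$-cube contains $2^{s_j}$ of the $\rho$-cubes.

Fix a smooth function $\psi$, compactly supported in $(-\frac12,\frac12)^d$, that equals $1$ when $\|u\|_\infty\le\frac12-\frac1{16d}$. For a cube $T$ with center $x_T$ and side $t$, write $u_T(x)=(x-x_T)/t$. Let the vectors $\theta_T$ be independent and uniform on $[-1,1]^d$, and set

$$f(x)=\frac\sigma J\sum_{j=1}^J\ \sum_{t_j\text{-cubes }T}t_j^\alpha\,\langle\theta_T,u_T(x)\rangle\,\psi(u_T(x)).\tag{1}$$

The $j$-th inner sum has derivatives of order $i$ bounded by $O(t_j^{\alpha-i})$. Taking $i=\ell$ and $i=\ell+1$ shows that its Hölder constant is $O(1)$. We can therefore fix $\sigma=\sigma(d,\alpha,\lambda)>0$ so that $f$ always satisfies Assumption 2 and $|f|\le1/8$.

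To treat regression and classification together, we let a predictor offer a short list of values.

**Definition 3** (List predictor). Let $\Lambda$ be a finite set of tags. The memory may depend arbitrarily on $f$, $\omega$ and further randomness, while $\omega$ is independent of $f$. On input $z=(x,y)\in[0,1]^d\times\Lambda$, the predictor adaptively reads $I$ words. It then either rejects $z$, or accepts it and returns a value $v(z)$.

The predictor is **$\Delta$-accurate** if the following hold for an independent uniform $X$, over all the randomness:

- The expected number of accepted pairs $(X,y)$ is at most $4$.
- With probability at least $3/4$, some accepted pair has $|v(X,y)-f(X)|\le\Delta$.

An additive ensemble is regarded as a list predictor with real words and one tag, which always accepts.

**Proposition 3.** *There is $C_2=C_2(d,\alpha,\lambda)$ with the following property. Suppose that*

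$$m\le\rho^{-d},\qquad a\ge C_2J,\qquad\Delta\le\min\{1/8,\ \rho^\alpha2^{\xi a}\}.\tag{2}$$

*Consider a $\Delta$-accurate list predictor with $m$ words, and assume one of the following:*

*(i) its words have $w$ bits, and $\xi^{-1}\log|\Lambda|+Jw\le da$;*

*(ii) it is an additive ensemble, and $w:=\log(4d\rho^{-d}/\Delta)\le2^{da}$.*

*Then $I>\xi J/24$.*

The plan is to find a scale at which a small random sample of the memory reveals more about the slopes $\theta_T$ than the size of the sample allows.

For the rest of this subsection, suppose that $I\le\xi J/24$. We may assume that the addresses $c_1(z),\dots,c_I(z)$ read on input $z$ are distinct. For $H\subseteq[I]$, write $c_H(z)=(c_i(z))_{i\in H}$. Let $\nu$ be Lebesgue measure times counting measure on $[0,1]^d\times\Lambda$, and let $A$ be the set of accepted inputs.

For each $x$ that has an accepted tag with error at most $\Delta$, select the first such tag. Call the resulting set of pairs $G_0$. It has at most one pair for each $x$, and

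$$\mathbb E\,\nu(A)\le4,\qquad\mathbb E\,\nu(G_0)\ge3/4.$$

Let $Q(x)$ be the $\rho$-cube containing $x$. The **$H$-group** of $z=(x,y)$ is

$$\Gamma_H(z)=\{z'=(x',y'):\ Q(x')=Q(x),\ c_H(z')=c_H(z)\}.$$

After removing a null set from $G_0$, we can define, for every $z\in G_0$,

$$\varphi_z(H)=\log\frac{\nu(G_0\cap\Gamma_\emptyset(z))}{\nu(G_0\cap\Gamma_H(z))}\in[0,\infty).$$

This measures how much the addresses in positions $H$ reveal about the location of $x$ within $Q(x)$. For $1\le j\le J$, let $H_j(z)$ minimize $\varphi_z(H)-3s_j|H|$, with ties broken in a fixed order.

**Lemma 2** (Total cost over all scales). *For every $z\in G_0$,*

$$\sum_{j=1}^J\frac{\varphi_z(H_j(z))}{s_j}\le6I.$$

*Proof.* Write $H_j=H_j(z)$ and $\varphi_j=\varphi_z(H_j)$, with $H_0=\emptyset$ and $\varphi_0=0$. Compare $H_j$ with $H_{j-1}$ in the $j$-th minimization, and divide by $s_j=2s_{j-1}$. This gives

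$$\frac{\varphi_j}{s_j}-\frac{\varphi_{j-1}}{2s_{j-1}}\le3\big(|H_j|-|H_{j-1}|\big).$$

Summing over $j$ gives $\frac12\sum_j\varphi_j/s_j\le3|H_J|\le3I$. ∎

**Choosing a scale.** By Lemma 2, each $z\in G_0$ has $\varphi_z(H_j(z))>\xi s_j$ for at most $J/4$ indices $j$.

Call $x$ *inner at scale $j$* if $\psi\circ u_T=1$ throughout $Q(x)$, where $T$ is the $t_j$-cube containing $x$. For large $C_2$ we have $R_j\ge16d$, so $x$ is inner whenever $\|u_T(x)\|_\infty\le\frac12-\frac1{8d}$. The points that are not inner thus have volume at most $1/4$.

Averaging over $j$, these two exclusions leave an expected mass of at least $\frac34-\frac14-\frac14$ in $G_0$. There are $2^I$ possible sets $H$. Hence there are a nonrandom index $j$ and a nonrandom set $H$ such that

$$G=\{z\in G_0:\ H_j(z)=H,\ \varphi_z(H)\le\xi s_j,\ x\text{ is inner at scale }j\}$$

satisfies $\mathbb E\,\nu(G)\ge\kappa:=2^{-I-2}$. Fix this $j$ and this $H$, and write $R,t,s$ for $R_j,t_j,s_j$.

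Call an $H$-group $\Gamma$ **rich** if

$$\nu(G\cap\Gamma)\ge\frac\kappa4\,2^{-\xi s}\rho^d\qquad\text{and}\qquad\nu(G\cap\Gamma)\ge\frac\kappa{16}\,\nu(A\cap\Gamma).\tag{3}$$

Since $\varphi_z(H)\le\xi s$ on $G$, at most $2^{\xi s}$ groups over each $\rho$-cube meet $G$. The groups that violate the first condition therefore hold at most $\kappa/4$ of the mass of $G$. Those that violate the second hold at most $\kappa/4$ in expectation. Writing $G^*$ for the part of $G$ in rich groups, we obtain

$$\mathbb E\,\nu(G^*)\ge\kappa/2.\tag{4}$$

**Lemma 3** (Sampling the memory). *Condition on $f$, $\omega$ and the memory. Let $\Gamma$ be rich, and let $\mu$ be the normalized restriction of $\nu$ to $G\cap\Gamma$. Let $S$ contain each address independently with probability $p=2^{-2s}$, and put*

$$U=\{z\in A\cap\Gamma:\ c_i(z)\in S\text{ for all }i\notin H\}.$$

*Draw $z$ from the normalized restriction of $\nu$ to $U$, the draw failing if $\nu(U)=0$. If $C_2$ is large enough, then every fixed set $E$ with $\mu(E)\le1/64$ satisfies*

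$$\mathbb P(z\in G\setminus E)\ge2^{-14}\kappa.$$

*Proof.* Let $r=I-|H|$, and define

$$W=p^{-r}\mu(U),\qquad V=p^{-r}\frac{\nu(U)}{\nu(G\cap\Gamma)}.$$

Then $\mathbb EW=1$, and $\mathbb EV\le16/\kappa$ by (3).

Let $H'$ be disjoint from $H$, and let $z'\in G\cap\Gamma$. Since $H=H_j(z')$ is a minimizer,

$$\varphi_{z'}(H\cup H')-\varphi_{z'}(H)\ge3s|H'|.$$

Together with $G\subseteq G_0\subseteq A$ and (3), this shows that each value of $c_{H'}$ has $\mu$-probability at most $(16/\kappa)2^{-3s|H'|}$.

Now $\mathbb EW^2$ is the expectation of $p^{-e}$, where $e$ counts the addresses that two independent draws from $\mu$ both read in positions outside $H$. Fix the first draw. An overlap of size $e$ is specified by a set $H'$ of $e$ positions of the second draw and by the addresses in those positions. There are at most $I^{2e}$ such choices. Therefore

$$\mathbb EW^2\le1+\frac{16}\kappa\sum_{e\ge1}\big(I^22^{-s}\big)^e\le2,$$

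where the last step uses $s\ge C_2J$ and $I\le\xi J$.

The Paley–Zygmund inequality gives $\mathbb P(W\ge1/2)\ge1/8$, and Markov's inequality gives $\mathbb P(V>256/\kappa)\le1/16$. So the event $\mathcal E=\{W\ge1/2,\ V\le256/\kappa\}$ satisfies $\mathbb E[W\mathbf 1_{\mathcal E}]\ge1/32$. Since $\mathbb E[p^{-r}\mu(U\cap E)]=\mu(E)$, we conclude that

$$\mathbb P(z\in G\setminus E)\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac{p^{-r}\mu(U\setminus E)}V\Big]\ge\frac\kappa{256}\Big(\frac1{32}-\frac1{64}\Big).\qquad∎$$

*Proof of Proposition 3.* From now on $T$ ranges over the $t$-cubes. We build a decoder that outputs a small set $\Theta_T$ of candidates for each $\theta_T$.

*Step 1: what the decoder knows.* Let $D=\lceil d/2\rceil$. The side information $\Omega$ consists of:

- $\omega$, and the function $f^\circ$ obtained by deleting scale $j$ from (1);
- independent address samples $S_0,\dots,S_D$, each distributed as in Lemma 3;
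- an independent uniform point $X_T$ in each $T$, and independent seeds for the draws below.

All of this is independent of $(\theta_T)_T$. Let $\bar S=\bigcup_lS_l$. Since $m\le\rho^{-d}=2^st^{-d}$,

$$\mathbb E|\bar S|\le(d+1)\,2^{-s}t^{-d}.\tag{5}$$

*Step 2: the decoder in case (i).* The decoder receives a message $Z$, consisting of the words at the addresses in $\bar S$. For each $T$ it tries every tag $y$, and every possible sequence of contents for the $I$ words read on input $(X_T,y)$. By (i), the number of these guesses is at most $|\Lambda|2^{Iw}\le2^{\xi s}$.

A guess determines the addresses $c_H(X_T,y)$ and their contents. For each $l$, the decoder can then simulate the predictor on any input in $Q(X_T)\times\Lambda$. It abandons the input if a read in a position $i\in H$ has an address other than $c_i(X_T,y)$, or if any other read falls outside $S_l$.

For a correct guess, the accepted inputs that remain form exactly the set $U$ of Lemma 3, for the group $\Gamma_H(X_T,y)$ and the sample $S_l$. The decoder draws $z_l=(x_l,y_l)$ from this set for $l=0,\dots,D$. It then computes $\delta_l=v(z_l)-v(z_0)$ for $l\ge1$.

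*Step 3: the decoder in case (ii).* Here the addresses depend only on the input and on $\omega$. No guess is needed, and the draws $z_l$ are functions of $\Omega$. The labels in positions $H$ cancel in $v(z_l)-v(z_0)$. Given $\Omega$, this difference is therefore a known linear function of the $|\bar S|$ sampled labels.

Let $Z$ record, for every $T$, every $l\ge1$ and every multiple of $\Delta$ in $[-1,1]$, whether the difference exceeds that multiple. This yields a number $\delta_l$ within $\Delta$ of the difference, whenever the difference lies in $[-\frac12,\frac12]$.

There are $M\le3d\rho^{-d}/\Delta$ comparisons. By the standard bound for hyperplane arrangements, they have at most $\sum_{i\le|\bar S|}\binom Mi\le(M+1)^{|\bar S|}$ joint outcomes.

In both cases, then, $Z$ takes at most $2^{w|\bar S|}$ values given $\Omega$, and $w\le2^{da}\le2^{s/2}$. By (5), its conditional entropy satisfies

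$$\mathsf H(Z\mid\Omega)\le(d+1)\,2^{-s/2}\,t^{-d}.\tag{6}$$

*Step 4: the candidate sets are small.* Let $\zeta=c_d\kappa^2R^{-2\xi}$, where $c_d>0$ is a small constant. Call the draws *separated* if each $x_l$, $l\ge1$, is at distance at least $\zeta\rho$ from the affine hull of $x_0,\dots,x_{l-1}$. For each guess with separated draws, put into $\Theta_T$ all $\theta\in[-1,1]^d$ with

$$\Big|\frac\sigma J\,t^{\alpha-1}\langle\theta,x_l-x_0\rangle+f^\circ(x_l)-f^\circ(x_0)-\delta_l\Big|\le3\Delta,\qquad l=1,\dots,D.\tag{7}$$

Apply Gram–Schmidt to the vectors $x_l-x_0$, and complete the result to an orthonormal basis. Given the earlier coordinates of $\theta$ in this basis, the $l$-th inequality confines the $l$-th coordinate to an interval of length at most

$$\frac{6\Delta J}{\sigma t^{\alpha-1}\zeta\rho}\lesssim J\kappa^{-2}R^{-5\xi}.$$

Here we used $t^{\alpha-1}\rho=R^{8\xi}\rho^\alpha$ and $\Delta\le R^\xi\rho^\alpha$. The other coordinates lie in $[-\sqrt d,\sqrt d]$.

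For large $C_2$, a factor $R^\xi$ absorbs $J\kappa^{-2}$ and all constants. So (7) defines a set of prior probability at most $R^{-4\xi D}\le2^{-2\xi s}$. Summing over guesses, $\Theta_T$ always has prior probability at most $2^{-\xi s}$.

*Step 5: the candidate sets often contain the truth.* Condition on $f$, $\omega$, the memory and $X_T$. Suppose that $(X_T,y)\in G^*$ for some $y$, and consider the correct guess for this pair. Its group $\Gamma$ is rich.

The affine hull of at most $D$ points has codimension at least $d/2$. Its $\zeta\rho$-neighborhood therefore meets $Q(X_T)$ in volume $O(\zeta^{d/2}\rho^d)$. We have $\zeta^{d/2}\le c_d^{1/2}\kappa2^{-\xi s}$, and $G$ has at most one tag for each $x$. By (3), the neighborhood thus has $\mu$-measure at most $1/64$ if $c_d$ is small.

Apply Lemma 3 to the independent samples $S_0,\dots,S_D$ in turn. With probability at least $(2^{-14}\kappa)^{D+1}$, the draws are separated and all lie in $G$.

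On that event, $v(z_l)-v(z_0)$ is within $2\Delta$ of $f(x_l)-f(x_0)$, and in particular it lies in $[-\frac12,\frac12]$. Also $\psi\circ u_T=1$ on $Q(X_T)$. Hence $\theta_T$ satisfies (7). Writing $q_T=\mathbb P(\theta_T\in\Theta_T)$ and using (4), we obtain

$$t^d\sum_Tq_T\ge\frac\kappa2\,(2^{-14}\kappa)^{D+1}\ge2^{-(I+16)(d+2)}.\tag{8}$$

*Step 6: counting information.* Apply the Donsker–Varadhan inequality, in base $2$, to the test function $\mathbf 1\{\theta_T\in\Theta_T\}$. By Step 4, the mutual information satisfies

$$\mathsf I(\theta_T;Z,\Omega)\ge q_T-\log(1+2^{-\xi s})\ge q_T-2^{1-\xi s}.$$

The $\theta_T$ are independent of each other and of $\Omega$, so the left sides sum to at most $\mathsf H(Z\mid\Omega)$. Combining (6) and (8) gives

$$2^{-(I+16)(d+2)}\le2^{1-\xi s}+(d+1)2^{-s/2}.$$

Since $I\le\xi J$ and $s\ge C_2J$, this is false for large $C_2$. ∎

### 4.4 Proof Of Theorems 1 And 2

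*Upper bounds.* Apply Proposition 2 with $b=\lfloor\gamma L\rfloor$. If $N^\gamma\ge C_1$ for a large enough $C_1$, then $b\ge1$ and $L/b\le2/\gamma$. The number of cells is then $O(N^{1+\gamma/4})$, which is at most $N^{1+\gamma}$, and $I\le I_0(4+\log(1/\gamma))$. The case $p=2$ gives the regression rate.

For classification, let $g(x)=|\eta(x)-1/2|$. The expected excess error at $x$ is at most

$$2g(x)\,\mathbb P\big(|\bar\eta(x)-\eta(x)|\ge g(x)\big)\lesssim g(x)\min\{1,(\varepsilon/g(x))^p\}.$$

Take $p>1+\beta$, and apply Assumption 3 to the sets $\{0<g\le\varepsilon\}$ and $\{2^i\varepsilon<g\le2^{i+1}\varepsilon\}$, $i\ge0$. The contributions sum to $O(\varepsilon^{1+\beta})$. This proves Theorem 2(a) and (b).

In Theorem 1(a), $\gamma$ is fixed, so $I=O(1)$. Rounding every table entry to a multiple of $\varepsilon$ changes the sum by $O(\varepsilon)$. Each entry then fits in $\log(1/\varepsilon)+O(1)\le w$ bits.

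*Reduction from regression.* Let $X$ be uniform and let $\eta=1/2+f$, with $f$ as in (1). Then $\omega$ is independent of $f$. If $\bar\eta$ attains the regression rate, Markov's inequality shows that $\bar\eta-1/2$ is a $\Delta$-accurate list predictor with one tag, where $\Delta$ is a constant multiple of $\varepsilon$. The constant does not depend on $\rho$, $a$ or $J$.

*Reduction from classification.* Take $f$ as in (1), in dimension $d-1$, and put $y^*(x)=1/2+f(x)$. Let $X$ be uniform on $[0,1]^d$, and let

$$\eta(x,y)=\tfrac12+\tfrac12\big(y-y^*(x)\big),\qquad(x,y)\in[0,1]^{d-1}\times[0,1].$$

Assumption 2 holds because $\ell\ge1$. Assumption 3 holds with $\beta=1$ and $C_\beta=4$. Disagreeing with the Bayes classifier at $(x,y)$ costs $|y-y^*(x)|$.

Suppose that the classifier attains the rate. Choose $\delta$, a constant multiple of $\varepsilon$, so that its expected excess error is at most $\delta^2/4$. Add to $\omega$ a uniform shift $y_0\in[0,\delta)$, and consider the grid points $y_i=y_0+i\delta$ in $[0,1]$.

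The tags are the indices $0\le i\le1/\delta$. Accept $(x,i)$ if $y_{i+1}\le1$ and the classifier predicts $0$ at $(x,y_i)$ and $1$ at $(x,y_{i+1})$. In that case return $y_i-1/2$. This takes $2I$ reads.

Call a grid point *faulty* if it is at distance at least $\delta$ from $y^*(x)$ and the classifier disagrees with the Bayes classifier there. Averaging over the shift and over $x$, the expected number of faulty points is at most $\delta^{-2}\cdot\delta^2/4=1/4$.

If no point is faulty and $\delta\le1/8$, some accepted tag has $y_i\in(y^*-2\delta,\,y^*+\delta)$. This interval contains at most three grid points, and each accepted tag outside it accounts for a distinct faulty point. So we have a $2\delta$-accurate list predictor with $\log|\Lambda|\le\alpha L+O(1)$.

*Choice of parameters.* In all cases take

$$\log(1/\rho)=\lceil(1+3\gamma)L\rceil,\qquad J=\big\lfloor\tfrac12\log(1/\gamma)\big\rfloor,\qquad a=\lfloor\sqrt\gamma\,L\rfloor.$$

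Then $a2^J\le L\le\log(1/\rho)$. We apply Proposition 3 in dimension $d'=d$ for regression and $d'=d-1$ for classification. Note that $\alpha/\xi=8\alpha/(\alpha-1)$ is bounded in terms of $\min\{\alpha,2\}$. We check the hypotheses for small $\gamma_0$ and large $n$.

- In Theorem 2, clearly $m\le\rho^{-d}$. In Theorem 1 we have $1/d\le\gamma$, so $d'(1+3\gamma)\ge d(1-\gamma)(1+3\gamma)>d(1+\gamma)$. Hence $m\le\rho^{-d'}$.
- Since $N^\gamma\ge2$, we have $\gamma\ge1/(dL)$. So $a\ge\sqrt{L/d}-1$ and $J\le\log(dL)$, which gives $a\ge C_2J$.
- We have $\Delta\to0$ and $\log(\Delta\rho^{-\alpha})\le3\alpha\gamma L+O(1)$. The latter is at most $\xi a$ once $6\alpha\sqrt{\gamma_0}\le\xi$. Thus (2) holds.
- In Theorem 1, $\gamma d\ge1$ and $w\le3\gamma dL$, so
$$\xi^{-1}\log|\Lambda|+Jw\le(\alpha/\xi+3J)\,\gamma dL+O(1).$$
This is at most $d'a$, because $d'\ge d/2$ and $(\alpha/\xi+3J)\sqrt\gamma\le1/4$ for small $\gamma_0$. Thus (i) holds.
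- In Theorem 2, $\log(4d\rho^{-d}/\Delta)=O(L)\le2^{da}$. Thus (ii) holds.

Proposition 3 now gives $2I>\xi J/24$. Since $J\ge\frac14\log(1/\gamma)$ for $\gamma\le1/16$, this proves Theorems 1(b) and 2(c). ∎

**Conclusion.** In the ranges above, the optimal tradeoff between stored numbers and reads is determined up to a constant for each fixed $\alpha>1$. The dependence on $\alpha$ is determined up to a factor $\log(2\alpha)$, which we have not closed. We also leave open the classification lower bound for $\beta<1$, and whether Euclidean $1$-NN ensembles admit a polynomial dependence on $\alpha$. The results are asymptotic in $n$, and we have not optimized the dependence of the risk and memory constants on $d$ and $\alpha$.

## A PROOF OF PROPOSITION 1

Fix an $h$-cube $T$, and let $k=nh^d\asymp\varepsilon^{-2}$. Let $\phi$ be a vector of polynomials that forms a basis for degree at most $\ell$ and is orthonormal for the uniform distribution on $T$. Extend $\phi$ by zero outside $T$. Then $\|\phi\|\lesssim1$. Put

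$$\Sigma=\frac1k\sum_{i=1}^n\phi(X_i)\phi(X_i)^\top.$$

By Assumption 1, $\mathbb E\Sigma\succeq\mu_0\,\mathrm{Id}$. Each entry of $k\Sigma$ is a sum of independent bounded terms with total variance $O(k)$. By Bernstein's inequality, $\Sigma\succeq(\mu_0/2)\,\mathrm{Id}$ outside an event of probability $O(e^{-ck})$, for some constant $c>0$.

On that exceptional event, set $\hat\eta=1/2$ on $T$. Otherwise, let $\hat\eta$ on $T$ be the truncation to $[0,1]$ of

$$\tilde\eta(x)=\phi(x)^\top\Sigma^{-1}\frac1k\sum_i\phi(X_i)Y_i.$$

Let $P$ be the Taylor polynomial of $\eta$ of degree $\ell$ at the center of $T$, so that $|\eta-P|\lesssim\varepsilon$ on $T$. Then

$$\tilde\eta(x)-P(x)=\phi(x)^\top\Sigma^{-1}\cdot\frac1k\sum_i\phi(X_i)\big(Y_i-P(X_i)\big).$$

The last factor has mean $O(\varepsilon)$. The terms of its sum are bounded and have total variance $O(k)$, so Bernstein's inequality bounds its centered $L^p$ norm by $O(k^{-1/2})=O(\varepsilon)$. Truncation cannot increase the distance to $\eta(x)$. The exceptional event contributes $O(e^{-ck})\lesssim\varepsilon^p$. ∎
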